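# Contraction mappings underlying undiscounted Markov decision problems with noisy rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider undiscounted value iteration on $N$ states, when at every stage the state rewards receive an independent random perturbation with a smooth density. We show that the classical scrambling conditions for contraction may then be replaced by a much weaker communication condition: the problem without rewards must halve the span of every vector in $D$ steps.

For rewards in $[0,1]$ and independent raised-cosine perturbations of size $\sigma\le1$, the expected distance between two trajectories decays geometrically on the time scale $J=O(ND^2/\sigma^2)$. This order is best possible, and no lower bound on transition probabilities or reward gaps enters. The expected Lipschitz constant on a bounded set decays on the same time scale, after a delay of order $NJ$ up to a logarithm. Gaussian noise costs at most a factor $\log N$.

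For finite action sets and stationary transition probabilities, the necessary condition $A_2$ of Federgruen, Schweitzer and Tijms becomes an exact criterion. Contraction in mean on the ball of radius $R$ takes $O(\log R)$ steps if it holds, and at least a constant times $R$ steps if it fails. Error bounds for rolling horizon policies follow.

KEY WORDS & PHRASES: *value iteration, span contraction, random rewards, scrambling conditions, convex monotone maps, Fisher information, rolling horizon.*

## 1. INTRODUCTION AND SUMMARY

Let $\Omega=\{1,\dots,N\}$, $N\ge2$, be the state space of a Markov decision problem (MDP). With $t$ stages to go, alternative $k\in K_t(i)$ earns $q^k_{t,i}+\xi_{t,i}$ in state $i$ and leads to state $j$ with probability $P^k_{t,ij}$. The value-iteration operator of that stage is

$$
(Q_tx)_i=\xi_{t,i}+\sup_{k\in K_t(i)}\Big\{q^k_{t,i}+\sum_jP^k_{t,ij}x_j\Big\}.\tag{1.1}
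$$

The random vectors $\xi_t$ are the *noise*. They are part of the data, so $Q_t$ is the operator of the realized problem. Put $Q_{s,t}=Q_t\circ\dots\circ Q_{s+1}$. Distances are measured by the span $\|x\|=x_{\max}-x_{\min}$.

FEDERGRUEN, SCHWEITZER and TIJMS [9] asked when some power of a stationary, noiseless operator contracts the span. They proved that a scrambling condition (S) suffices. It requires that any two policies, started in any two different states, have overlapping distributions after a fixed number of steps. One of their necessary conditions is

**$A_2$:** some randomized stationary policy is aperiodic and has $\hat R$ as its only subchain, where $\hat R$ is the set of states that are recurrent under at least one stationary policy.

The two conditions are far apart. Condition (S) constrains all policies, whereas $A_2$ asks for one good policy.

**EXAMPLE 1.** Split $\Omega$ into sets $A$ and $B$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and fix an integer $D\ge1$. Each state has two alternatives. *Stay* earns 1 and keeps the process in its present set. *Move* earns 0 and changes the set with probability $1/D$. The next state is uniform in the resulting set.

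Condition $A_2$ holds. But staying is optimal whenever the averages of $x$ over $A$ and $B$ differ by at most $D$. Without noise, value iteration therefore never forgets a difference of that size.

We show that noise removes this obstruction in every problem, and we determine how long it takes in the worst case. Let $U_t$ be the operator (1.1) with all rewards and noise set to zero. Our only structural assumption is

**(C):** there is an integer $D\ge1$ such that $\|U_{s+D}\cdots U_{s+1}x\|\le\frac12\|x\|$ for all $s\ge0$ and all $x$.

It holds whenever, for all $i,j$ and *every* $D$-stage policy started in $i$, *some* policy started in $j$ has a final distribution within total variation distance $\frac12$ of the first. Thus one universal quantifier in (S) has become existential.

Suppose that the noise is independent from stage to stage and has a smooth density with Fisher information at most $I$. Suppose also that the perturbed rewards of each stage have range at most $M$ in mean square. Section 2 makes this precise; independent $\mathcal N(0,\sigma^2)$ components give $I=N/\sigma^2$. With $J$ of order $ID^2M^2$, we obtain the following.

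1. Under (C), the expected distance between two trajectories is $O(2^{-n/J})$ times their initial distance, uniformly over bounded sets of starting vectors (theorem 4).
2. Under (C), the random map $Q_{0,n}$ contracts all pairs in a bounded set simultaneously. Its expected Lipschitz constant there decays like $2^{-n/(5J)}$, after a delay of order $NJ$ up to a logarithm (theorem 6).
3. For rewards in $[0,1]$ and raised-cosine noise of size $\sigma\le1$, we have $J=O(ND^2/\sigma^2)$. Example 1 shows that this time scale is optimal in $N$, $D$ and $\sigma$ jointly (theorem 7).
4. For finite action sets and stationary transition probabilities, (C) is equivalent to $A_2$. Moreover, $A_2$ decides whether the time needed on a ball is at most logarithmic or at least linear in its radius (theorem 8).

The restriction to bounded sets cannot be dropped, and the results fail for two-player games (remark 2). We do not know whether the extra factor $N$ in the delay is needed. It disappears for deterministic transitions (remark 1).

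Geometric bounds for nonstationary undiscounted problems have rested on ergodicity assumptions akin to (S), as in ALDEN and SMITH [2] and, recently, ZHANG, NAKAHIRA and QU [16]. For a fixed stationary operator, geometric convergence can hold without contraction; see SCHWEITZER and FEDERGRUEN [15] and ZUREK and CHEN [17]. In general weakly communicating problems the rates depend on reward gaps. LOFF and SKOMRA [10] obtain smoothed bounds for deterministic games whose rewards are perturbed once.

Noise that changes with time has been studied mainly for operators with a linear structure. MAIRESSE [11] and MERLET [12] treat loss of memory in max-plus products, which correspond to deterministic transitions. ROSATI [13] derives synchronization from the contraction theorem of BIRKHOFF [5] for positive operators. Gaps between the Lyapunov exponents of perturbed matrix products are bounded in [3] and [4]. We know of no earlier polynomial bound on the contraction time of (1.1) under a communication condition alone.

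The main step is an inequality for arbitrary convex monotone maps that commute with adding constants (theorem 3). Its proof moves the noise along the derivative of the trajectory, a device due to BISMUT [6] and ELWORTHY and LI [8]. The additional observation is that convexity makes this derivative *increase* during the motion. Playing bounded boundary effects against accumulated noise is also the idea behind the rounding theorem of AIZENMAN and WEHR [1].

Section 2 contains the preliminaries. Section 3 proves the upper and lower bounds. Section 4 treats $A_2$ and rolling horizons.

## 2. NOTATION AND PRELIMINARIES

We write $\mathbf 1$ for the vector of ones, $\mathbf 1_A$ for the indicator of $A$, and $e_j$ for the unit vectors. Let $\mathcal F$ be the class of maps $F:\mathbb R^N\to\mathbb R^N$ that are monotone, have convex components, and satisfy $F(x+c\mathbf 1)=Fx+c\mathbf 1$.

Such maps are nonexpansive for the span and for the maximum norm $|\cdot|_\infty$. Every subgradient of a component is a probability vector. We have

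$$Q_tx=F_tx+\xi_t,\qquad F_t\in\mathcal F.$$

The sets $K_t(i)$ are finite or countable. These sets and the transition probabilities are deterministic. The reward arrays $q_t$ are bounded for each $t$ and may be random. We assume throughout that $q_1,\xi_1,q_2,\xi_2,\dots$ are independent, and that the following two conditions hold.

**(N):** $\xi_t$ has a continuously differentiable density $p_t$ on $\mathbb R^N$, and

$$\int_{\{p_t>0\}}\frac{(a\cdot\nabla p_t)^2}{p_t}\le I\qquad\text{whenever }|a|_\infty\le1.$$

**(M):** the range $w_t=\sup_{i,k}(q^k_{t,i}+\xi_{t,i})-\inf_{i,k}(q^k_{t,i}+\xi_{t,i})$ satisfies $\mathbb Ew_t^2\le M^2$.

Enlarging $M$ if necessary, we take $IM^2\ge1$. For rewards in $[0,1]$, three cases are worth recording.

- *Raised-cosine noise.* The components are independent with density $\sigma^{-1}\cos^2(\pi z/2\sigma)$ on $[-\sigma,\sigma]$, where $\sigma\le1$. Then $I=\pi^2N/\sigma^2$ and $M=3$ will do.
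- *Gaussian noise on states.* Independent $\mathcal N(0,\sigma^2)$ components give $I=N/\sigma^2$ and $M=O(1+\sigma\sqrt{\log N})$.
- *Gaussian noise on alternatives.* Let each of $m$ state-action pairs receive its own $\mathcal N(0,\sigma^2)$ perturbation. Take for $\xi_{t,i}$ the average over $K_t(i)$, and absorb the independent residuals in $q_t$. Then $I=m/\sigma^2$ and $M=O(1+\sigma\sqrt{\log m})$.

The gradient of $p_t$ vanishes where $p_t=0$. By Cauchy–Schwarz, $\int|a\cdot\nabla p_t|\le\sqrt I\,|a|_\infty$. Hence, for every measurable $g$ with values in $[0,1]$,

$$|\mathbb Eg(\xi_t+a)-\mathbb Eg(\xi_t)|\le\tfrac12\sqrt I\,|a|_\infty.\tag{2.1}$$

Also $\int\nabla p_t=0$, since both $p_t$ and its gradient are integrable.

Let $\mathcal G_t$ be the $\sigma$-field generated by the data of stages $1,\dots,t$. When (C) holds, define

$$H=2DM,\qquad J=D\lceil4096\,IDM^2\rceil.\tag{2.2}$$

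Thus $J\ge2D$ and $J\ge1024\,IH^2$. Finally, let

$$L_n(R)=\sup\left\{\frac{\|Q_{0,n}x-Q_{0,n}y\|}{\|x-y\|}:\ \|x\|,\|y\|\le R,\ \|x-y\|>0\right\}.$$

This random variable lies in $[0,1]$ and is nonincreasing in $n$.

**LEMMA 1.** *For all $s,n$ and $x$,*

$$\|Q_{s,s+n}x-U_{s+n}\cdots U_{s+1}x\|\le w_{s+1}+\dots+w_{s+n}.\tag{2.3}$$

*Under (C) there is a random variable $W\ge0$, depending only on stages $s+1,\dots,s+n$, with $\mathbb EW^2\le H^2$ and*

$$\|Q_{s,s+n}x\|\le2^{-\lfloor n/D\rfloor}\|x\|+W\qquad\text{for all }x.\tag{2.4}$$

PROOF. We have $\|Q_tx-U_tx\|\le w_t$, and (2.3) follows by nonexpansiveness.

Write $n=r+kD$ with $0\le r<D$. By (2.3), the first $r$ steps increase the span by at most the sum of their $w_t$. By (C), each later block of $D$ steps leaves at most half the span plus the sum of its own $w_t$. The resulting term $W$ has $L^2$-norm at most $DM(1+\frac12+\dots+2^{-k})\le H$. □

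**LEMMA 2.** *Let $\ell_k\in[0,1]$ and $Z_k\ge0$ be adapted to a filtration, with conditional expectations $\mathbb E_k$. Suppose that, for some $\theta>0$,*

$$\mathbb E_k\ell_{k+1}\le\theta(1+\theta Z_k/H),\qquad\mathbb E_kZ_{k+1}\le H+\theta Z_k.$$

*Then $\mathbb E[\ell_1\cdots\ell_k]\le(2\theta)^k(1+\theta\,\mathbb EZ_0/H)$.*

PROOF. Since $\ell_{k+1}\le1$,

$$\mathbb E_k\big[\ell_{k+1}(1+\theta Z_{k+1}/H)\big]\le\mathbb E_k\ell_{k+1}+\frac\theta H\,\mathbb E_kZ_{k+1}\le2\theta(1+\theta Z_k/H).$$

Multiply by $\ell_1\cdots\ell_k$ and use induction. □

## 3. A SUFFICIENT CONDITION FOR CONTRACTION, AND THE NUMBER OF STEPS IT TAKES

We first show that noise turns any bound on the size of the iterates into a bound on their sensitivity. Conditions (C) and (M) play no part in this.

**THEOREM 3.** *(Boundedness implies contraction.) Let $Q_tx=F_tx+\xi_t$, where $\xi_1,\dots,\xi_n$ are independent and satisfy (N), and the sequence $F_1,\dots,F_n\in\mathcal F$ is independent of them. If $\mathbb E\|Q_{0,n}z\|\le\Gamma$ for every $z$ on the segment from $x$ to $y$, then*

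$$\mathbb E\|Q_{0,n}x-Q_{0,n}y\|\le\Big(\frac{4I\Gamma^2}{n}\Big)^{1/4}\|x-y\|.\tag{3.1}$$

PROOF. Assume first that the $F_t$ are deterministic and smooth. Their Jacobians $F_t'$ are then stochastic matrices. Fix vectors $x_0$ and $u_0$ with $|u_0|_\infty\le\frac12$. As functions of $\xi=(\xi_1,\dots,\xi_n)\in\mathbb R^{Nn}$, define

$$x_t=F_t(x_{t-1})+\xi_t,\qquad u_t=F_t'(x_{t-1})u_{t-1}.$$

Thus $u_n$ is the derivative of $Q_{0,n}$ at $x_0$ in the direction $u_0$. Note that $|u_t|_\infty\le\frac12$, and that $u_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.

*Step 1: a flow on the space of noises.* The vector field

$$h(\xi)=\tfrac1n\big(u_1(\xi),\dots,u_n(\xi)\big)$$

is smooth and bounded, so it generates a flow $\Phi_s$, $s\in\mathbb R$. Its divergence is zero, because $u_t$ does not depend on $\xi_t$. Hence $\Phi_s$ preserves Lebesgue measure.

Let a dot denote differentiation along the flow. From $\dot x_0=0$ and $\dot x_t=F_t'\dot x_{t-1}+u_t/n$ we get, by induction,

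$$\dot x_t=\frac tn\,u_t.$$

Therefore

$$\dot u_t=F_t'(x_{t-1})\dot u_{t-1}+\frac{t-1}n\,F_t''(x_{t-1})[u_{t-1},u_{t-1}].$$

The last term is componentwise nonnegative by convexity. Since $F_t'\ge0$ and $\dot u_0=0$, it follows that $\dot u_t\ge0$ for all $t$. Integrating $\dot x_n=u_n$ gives, for $s>0$,

$$s\,u_n(\xi)\le x_n(\Phi_s\xi)-x_n(\xi)\le s\,u_n(\Phi_s\xi).$$

The middle vector has span at most $\|x_n(\Phi_s\xi)\|+\|x_n(\xi)\|$. Consequently

$$u_n(\xi)_{\max}-\frac{\|x_n(\xi)\|}s\le G(\Phi_s\xi),\qquad G:=\min\Big\{\tfrac12,\ (u_n)_{\min}+\frac{\|x_n\|}s\Big\}.\tag{3.2}$$

Observe that $|G|\le\frac12$.

*Step 2: the flow hardly changes the law of the noise.* Let $p=\prod_tp_t$ and $S_t=(\nabla p_t/p_t)(\xi_t)$. The variables $u_t\cdot S_t$ are martingale differences, because $\mathbb ES_t=0$ and $u_t$ depends only on earlier noise. By (N), each has second moment at most $I/4$. Hence

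$$\int|h\cdot\nabla p|=\frac1n\,\mathbb E\Big|\sum_{t=1}^nu_t\cdot S_t\Big|\le\frac12\sqrt{I/n}.$$

Using twice that the flow preserves Lebesgue measure, we obtain

$$\mathbb EG(\Phi_s\xi)-\mathbb EG(\xi)=\int G\,(p\circ\Phi_{-s}-p)\le\frac s2\int|h\cdot\nabla p|\le\frac s4\sqrt{I/n}.\tag{3.3}$$

*Step 3: conclusion.* Taking expectations in (3.2) and inserting (3.3),

$$\mathbb E\|u_n\|\le\frac{2\,\mathbb E\|x_n\|}s+\frac s4\sqrt{I/n}.$$

Minimizing over $s$ yields

$$\mathbb E\|u_n\|\le\big(2\sqrt{I/n}\ \mathbb E\|x_n\|\big)^{1/2}.$$

Write $y-x=\|y-x\|u_0+c\mathbf 1$ with $|u_0|_\infty\le\frac12$, and integrate along the segment. By Jensen's inequality,

$$\mathbb E\|Q_{0,n}x-Q_{0,n}y\|\le\|x-y\|\Big(2\sqrt{I/n}\int_0^1\mathbb E\|Q_{0,n}(x+\lambda(y-x))\|\,d\lambda\Big)^{1/2}.\tag{3.4}$$

For nonsmooth $F_t$, convolve with a smooth probability density supported in $[-\varepsilon,\varepsilon]^N$. The smoothed maps lie in $\mathcal F$, and $Q_{0,n}$ changes by at most $n\varepsilon$ in the maximum norm, uniformly in its argument and in $\xi$. Letting $\varepsilon\to0$ proves (3.4) for all deterministic maps in $\mathcal F$. For random maps, condition on them and apply Jensen's inequality once more. Now (3.1) follows from (3.4). □

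**THEOREM 4.** *(Geometric contraction in mean.) Assume (N), (M) and (C), and let $H,J$ be given by (2.2). If $\|x\|,\|y\|\le R$, then for all $s,n\ge0$,*

$$\mathbb E\|Q_{s,s+n}x-Q_{s,s+n}y\|\le\Big(1+\frac R{4H}\Big)2^{-\lfloor n/J\rfloor}\|x-y\|.\tag{3.5}$$

PROOF. The assumptions are invariant under time shifts, so take $s=0$. Put

$$\Delta_k=\|Q_{0,kJ}x-Q_{0,kJ}y\|,\qquad Z_k=\max\{\|Q_{0,kJ}x\|,\|Q_{0,kJ}y\|\},$$

and $\ell_{k+1}=\Delta_{k+1}/\Delta_k$, with $0/0=0$. Condition on $\mathcal G_{kJ}$. Since $J\ge2D$, (2.4) gives $\mathbb E_kZ_{k+1}\le H+Z_k/4$. It also shows that theorem 3 applies to the next $J$ stages with $\Gamma=H+Z_k/4$. Thus

$$\mathbb E_k\ell_{k+1}\le\Big(\frac{4IH^2}J\Big)^{1/4}\Big(1+\frac{Z_k}{4H}\Big)^{1/2}\le\frac14\Big(1+\frac{Z_k}{4H}\Big).$$

Apply lemma 2 with $\theta=\frac14$, and use nonexpansiveness for the remaining steps. □

In theorem 4 the pair $x,y$ is chosen before the noise. A contraction mapping must also contract pairs chosen afterwards. For this we show that trajectories close to a given one use nearly the same transition matrices. Write $z_t=Q_{0,t}0$ and $B(z,\delta)=\{y:\|y-z\|\le\delta\}$.

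**LEMMA 5.** *Let $\delta>0$ and $t\ge2$. There are a random set $\mathcal P_t$ of stochastic matrices and a random variable $\omega_t$ such that:*

(a) *for all $y,y'\in B(z_{t-1},\delta)$, some $P\in\mathcal P_t$ satisfies $Q_ty-Q_ty'=P(y-y')$;*

(b) *$\sum_{i,j}|P_{ij}-P'_{ij}|\le\omega_t$ for all $P,P'\in\mathcal P_t$;*

(c) *$\mathbb E[\omega_t\mid\mathcal G_{t-2}]\le2N^2(\delta\sqrt I)^{1/2}$.*

PROOF. Write $F=F_t$ and $z=z_{t-1}$. Let $\mathcal P_t$ consist of the matrices whose $i$-th row, for each $i$, is a subgradient of $F_i$ at some point of $B(z,\delta)$. Part (a) is the mean value theorem for convex functions.

For $\eta>0$ put $d_{ij}(z)=[F_i(z+\eta e_j)-F_i(z)]/\eta\in[0,1]$. Let $\pi$ be a subgradient of $F_i$ at $y\in B(z,\delta)$. After adding a constant to $y$, we may assume $|y-z|_\infty\le\delta/2$. Convexity gives $d_{ij}(y-\eta e_j)\le\pi_j\le d_{ij}(y)$. By nonexpansiveness,

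$$d_{ij}(z-\eta e_j)-\delta/\eta\le\pi_j\le d_{ij}(z)+\delta/\eta.$$

So (b) holds with

$$\omega_t=\sum_{i,j}\big[d_{ij}(z)-d_{ij}(z-\eta e_j)+2\delta/\eta\big].$$

Now $z=F_{t-1}z_{t-2}+\xi_{t-1}$, and $\xi_{t-1}$ is independent of $(\mathcal G_{t-2},F_{t-1},F_t)$. By (2.1), the conditional mean of $\omega_t$ is at most $N^2(\eta\sqrt I/2+2\delta/\eta)$. Take $\eta=2(\delta/\sqrt I)^{1/2}$. □

**THEOREM 6.** *(Contraction on bounded sets.) Assume (N), (M) and (C). For every $R>0$ there is an integer*

$$n_0\le c\,NJ\log\big(NJ(1+R/H)\big),$$

*where $c$ is an absolute constant, such that*

$$\mathbb EL_n(R)\le2^{-\lfloor(n-n_0)/(5J)\rfloor}\qquad(n\ge n_0).\tag{3.6}$$

*In particular, $Q_{0,n}$ is almost surely a contraction on every bounded set, for all $n$ large enough (depending on the set and the data).*

PROOF. Set

$$r=2\lceil\log_2(4N)\rceil,\qquad\theta=2N2^{-r},\qquad\delta=\frac{4^{-r}H}{64N^4r^2J^3}.$$

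Then $2\theta\le2^{-r/2}$ and $\delta\le H$. Since $H\sqrt I\le J$, we also have

$$(\delta\sqrt I)^{1/2}\le\frac{2^{-r}}{8N^2rJ}.\tag{3.7}$$

*Step 1: contraction near the trajectory $z_t$.* Consider a block of $2rJ$ stages starting at time $s$. Put $s'=s+rJ$ and $s''=s+2rJ$. Let $\ell$ be the Lipschitz constant of $Q_{s',s''}$ on $B(z_{s'},\delta)$.

Trajectories that start in this ball stay within $\delta$ of $z_t$. By lemma 5(a), for any two of its points,

$$Q_{s',s''}y-Q_{s',s''}y'=\Pi(y-y'),$$

where $\Pi$ is a product of matrices from $\mathcal P_{s''},\dots,\mathcal P_{s'+1}$. Let $\Pi_j$ be such a product for the pair $z_{s'}+\delta e_j,\ z_{s'}$. By telescoping and lemma 5(b), $\|(\Pi-\Pi_j)e_j\|\le2\sum_t\omega_t$.

Moreover $\|\Pi v\|\le\|v\|\sum_j\|\Pi e_j\|$, as one sees by normalizing $v_{\min}=0$. Hence

$$\ell\le\sum_j\frac{\|Q_{s',s''}(z_{s'}+\delta e_j)-Q_{s',s''}z_{s'}\|}\delta+2N\sum_{t=s'+1}^{s''}\omega_t.$$

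Put $Z=\|z_s\|$. By (2.4), both $\|z_{s'}\|$ and $\|z_{s''}\|$ have conditional mean at most $H+4^{-r}Z$, given $\mathcal G_s$. Bound the first sum by theorem 4, conditionally on $\mathcal G_{s'}$, and the second by lemma 5(c) and (3.7). This gives

$$\mathbb E[\ell\mid\mathcal G_s]\le N2^{-r}\Big(\frac32+\frac{4^{-r}Z}{4H}\Big)+\frac{N2^{-r}}2\le\theta\Big(1+\frac{\theta Z}H\Big).$$

Lemma 2 therefore applies to consecutive blocks. Since $\mathbb E\|z_s\|\le H$, their constants satisfy

$$\mathbb E[\ell_1\cdots\ell_k]\le2\cdot2^{-kr/2}.\tag{3.8}$$

*Step 2: entering the neighbourhood.* Up to additive constants, the ball $B(0,R)$ is the cube $[0,R]^N$. The grid of mesh $\delta/2$ in this cube has at most $(1+2R/\delta)^N$ points. Every point of the cube is within span distance $\delta/2$ of a grid point.

Let $\mathcal E_s$ be the event that some grid point $g$ has $\|Q_{0,s}g-z_s\|>\delta/2$. By theorem 4 and Markov's inequality,

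$$\mathbb P(\mathcal E_s)\le2^{\Lambda-\lfloor s/J\rfloor},\qquad\Lambda=\lceil(N+2)\log_2(1+2R/\delta)\rceil.\tag{3.9}$$

Outside $\mathcal E_s$ we have $Q_{0,t}B(0,R)\subseteq B(z_t,\delta)$ for all $t\ge s$. Starting the blocks of step 1 at time $s$, we conclude that

$$L_{s+2rJk}(R)\le\mathbf 1_{\mathcal E_s}+\ell_1\cdots\ell_k.$$

Given an integer $a\ge0$, take $s=(\Lambda+a+1)J$ and $k=\lceil2(a+2)/r\rceil$. By (3.8) and (3.9), each term on the right has mean at most $2^{-a-1}$. Also

$$s+2rJk\le(\Lambda+2r+9+5a)J.$$

This proves (3.6) with $n_0=(\Lambda+2r+9)J$, which has the stated size. Finally, $L_n(R)$ is monotone in $n$, so it tends to zero almost surely for every integer $R$. □

**REMARK 1.** If all transitions are deterministic, one may take $n_0\le cJ\log(NJ(1+R/H))$.

Indeed, each $Q_t$ then commutes with componentwise maxima. Every $x\in[0,R]^N$ equals $\max_j\{(x_j-R)\mathbf 1+Re_j\}$, and the span of a maximum of vectors is at most the largest of their spans. Hence

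$$\|Q_{0,s}x-z_s\|\le\max_j\|Q_{0,s}(Re_j)-z_s\|.$$

So the $N$ points $Re_j$ can replace the grid in step 2.

We next show that the time scale cannot be improved.

**THEOREM 7.** *(Lower bound.) In example 1, let all components of all $\xi_t$ be independent and identically distributed, with a symmetric law of variance at most $\sigma^2$. Suppose that*

$$J_*=\Big\lfloor\frac{ND^2}{288\,\sigma^2}\Big\rfloor\ge1.$$

*Then (C) holds with the parameter $D$ of the example. For $y=\varepsilon\mathbf 1_A$ with $0<\varepsilon\le D/2$, the event*

$$Q_{0,n}y-Q_{0,n}0=y\tag{3.10}$$

*has probability at least $\frac34$ when $n\le J_*$, and at least $(3/8)^{\lceil n/J_*\rceil}$ for every $n$.*

PROOF. Let $\gamma(x)$ be the average of $x$ over $A$ minus its average over $B$. The vector $Ux$ is constant on each of the two sets and has span $(1-1/D)|\gamma(x)|$. As $(1-1/D)^D\le\frac12$, condition (C) holds.

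Staying is optimal in all states when $|\gamma(x)|\le D$. In that case $\gamma(Q_tx)=\gamma(x)+\gamma(\xi_t)$. Put $\Sigma_t=\sum_{s\le t}\gamma(\xi_s)$. By induction, (3.10) holds whenever $|\Sigma_t|\le D/2$ for all $t\le n$.

The increments of $\Sigma$ are symmetric, with variance at most $(1/|A|+1/|B|)\sigma^2\le9\sigma^2/(2N)$. By Kolmogorov's inequality, during a block of $J_*$ steps the walk stays within $D/4$ of its starting point with probability at least $\frac34$. This proves the first bound.

By symmetry, with probability at least $\frac38$ it does so and its total displacement has a prescribed weak sign. Prescribe the sign opposite to that of the starting point. A walk that begins the block in $[-D/4,D/4]$ then remains in $[-D/2,D/2]$ and ends in $[-D/4,D/4]$. Repeat this for $\lceil n/J_*\rceil$ blocks. □

For rewards in $[0,1]$ and raised-cosine noise, $J$ and $J_*$ differ by at most an absolute factor. The same holds for Gaussian noise with $\sigma^2\log N\le1$. In these cases the number of steps in theorem 4, and the exponential rates in (3.5) and (3.6), have the best possible order.

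**REMARK 2.** Two restrictions in theorem 6 are unavoidable.

(a) *Bounded sets.* Let states 1 and 2 either stay put or move to state 3, and let state 3 move uniformly to $\{1,2,3\}$. Then $A_2$ holds, and hence (C) by theorem 8. Fix $n$ and all rewards and noise. For the terminal vectors $(0,0,-\lambda)$ and $(1,0,-\lambda)$, with $\lambda$ large, states 1 and 2 stay put at all $n$ stages. So the Lipschitz constant of $Q_{0,n}$ on the whole space is 1.

(b) *Convexity.* Consider the two-player operator

$$Fx=\big(\max(x_1,x_2)-1,\ \max\{\min(x_1,x_2),\ \max(x_1,x_2)-3\}\big).$$

Its version without rewards satisfies (C) with $D=1$. The operator sends $z=x_1-x_2$ to $\min(|z|,3)-1$. If the noise components are bounded by $\frac12$, the interval $|z|\le2$ is invariant. On it, every composition is piecewise affine with slopes $\pm1$. Thus $L_n(2)=1$ for all $n$.

## 4. ON THE NECESSITY OF CONDITION $A_2$, AND SOME IMPLICATIONS OF THE CONTRACTION PROPERTY

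Except in remark 4, the action sets are now finite. Let $J(R)$ be the least $n$ with $\mathbb EL_n(R)\le\frac12$, or $\infty$ if there is none.

**THEOREM 8.** *(Necessary and sufficient condition.) Let the action sets and transition probabilities be stationary, and assume (N) and (M). Then (C) holds for some $D$ if and only if $A_2$ holds. Moreover:*

(a) *if $A_2$ holds, then $J(R)=O(\log R)$ as $R\to\infty$;*

(b) *if $A_2$ fails, then $J(R)\ge R/(4M)$ for every $R>0$.*

The equivalence of (C) and $A_2$ is closely related to the results on uniform convergence rates in [15], and the argument for (b) follows the necessity proof in [9]. We include both for completeness.

PROOF. Write $U=U_t$, and let $f^*$ be a stationary policy that uses every alternative with positive probability.

Suppose that $f$ is a policy as in $A_2$. Under $f^*$, every state leads to every state of $\hat R$. So $f^*$ has a single subchain, which contains $\hat R$ and therefore equals it. In particular, $\hat R$ is closed under all alternatives.

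Put $T_0=\Omega\setminus\hat R$. Let $T_{m+1}$ consist of the states of $T_m$ that have an alternative supported in $T_m$. If this sequence stabilized at a nonempty set, that set would contain a recurrent state of some pure policy. Hence $T_N=\emptyset$. Since $U\mathbf 1_{T_0}\le\mathbf 1_{T_0}$, induction shows that $U^m\mathbf 1_{T_0}<1$ outside $T_m$.

We can therefore choose $n$ and $\alpha>0$ with

$$U^n\mathbf 1_{T_0}\le(1-\alpha)\mathbf 1,\qquad P(f)^n_{ij}\ge\alpha\quad(i\in\Omega,\ j\in\hat R).$$

Let $x\in[0,1]^N$ and $b=\max_{j\in\hat R}x_j$. From $U^nx\ge P(f)^nx$ and $x\le b\mathbf 1+(1-b)\mathbf 1_{T_0}$ we get

$$\alpha b\le(U^nx)_i\le1-\alpha(1-b).$$

By homogeneity, $\|U^nx\|\le(1-\alpha)\|x\|$ for all $x$. Iteration gives (C), and (a) follows from theorem 6.

Suppose next that $A_2$ fails. We construct an indicator vector $x$ with $\|U^nx\|=1$ for all $n$.

- If $f^*$ has two subchains, take the indicator of one. Both are closed under all alternatives.
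- If its only subchain is periodic, take the indicator of one cyclic class. Every alternative moves each cyclic class to the next.
- Otherwise its only subchain $C$ is a proper subset of $\hat R$. Some policy then has a subchain $C'\not\subseteq C$. Since $C$ is closed under all alternatives, $C'$ and $C$ are disjoint. Take $x=\mathbf 1_{C'}$.

In each case $U^nx$ takes both values 0 and 1, so (C) fails. By (2.3),

$$\mathbb E\|Q_{0,n}(Rx)-Q_{0,n}0\|\ge R-2nM.$$

Thus $\mathbb EL_n(R)\ge1-2nM/R$, which proves (b). □

**REMARK 3.** The parameter $D$ is often controlled by the diameter. Let the transition data be stationary, and suppose that every state can be reached from every other in expected time at most $\Delta$.

If each state has an alternative that stays put, then $D=\lceil2\Delta\rceil$ will do. One steers to a state where $x$ is maximal and waits there.

Alternatively, replace each $P^k_{ij}$ by $\frac12(\delta_{ij}+P^k_{ij})$, as in the data-transformation of SCHWEITZER [14]. The new transition data satisfy (C) with $D=\lceil6\Delta^2\rceil$. To see this, we use the following result of COMINETTI, SOTO and VAISMAN [7]. If $U$ is a nonexpansive self-map of a convex set of diameter $d$ in a normed space, and $y$ is an $n$-th iterate of $\frac12(\mathrm{Id}+U)$, then $Uy-y$ has norm at most $2d/\sqrt{\pi n}$.

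Apply this to the cube $[x_{\min},x_{\max}]^N$ with the maximum norm. Steering from a minimum of $y$ to a maximum and using optional stopping, we get

$$\|y\|\le\Delta\,|Uy-y|_\infty\le\frac{2\Delta\|x\|}{\sqrt{\pi n}},$$

which is at most $\frac12\|x\|$ for $n\ge6\Delta^2$.

We return to nonstationary data and consider a problem with $T$ stages and terminal reward zero. The *rolling horizon policy with look-ahead $n$* knows only the realized data of the present stage and of the next $n$ stages. With $t$ stages to go, it chooses an alternative that attains the maximum in $Q_ty_{t-1}$, where

$$y_{t-1}=Q_{\max(t-1-n,\,0),\,t-1}\,0.$$

We compare it with a planner who knows all the data in advance.

**COROLLARY 9.** *Assume (N), (M) and (C), with at most $K$ alternatives per state. Put $\varepsilon_n=\frac54H\,2^{-\lfloor n/J\rfloor}$.*

(a) *From every initial state, the expected total loss of the rolling horizon policy is at most $T\varepsilon_n$.*

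(b) *At any given stage, its choices are exactly optimal in all states with probability at least $1-K(N\sqrt I\,\varepsilon_n)^{1/2}$.*

PROOF. We claim that $\mathbb E\|z_{t-1}-y_{t-1}\|\le\varepsilon_n$. The two vectors coincide if $t-1\le n$, so assume $t-1>n$. By lemma 1, $Z=\|z_{t-1-n}\|$ satisfies $\mathbb EZ^2\le H^2$. Conditionally on $\mathcal G_{t-1-n}$, theorem 4 gives the bound $Z(1+Z/4H)2^{-\lfloor n/J\rfloor}$. Taking expectations proves the claim.

Suppose that the policy chooses $k$ in state $i$, while $l$ is optimal. Put $a=P^l_{t,i\cdot}-P^k_{t,i\cdot}$. The loss of this decision is

$$\lambda=q^l_{t,i}-q^k_{t,i}+a\cdot z_{t-1}\le a\cdot(z_{t-1}-y_{t-1})\le\tfrac12|a|_1\|z_{t-1}-y_{t-1}\|.$$

Since $|a|_1\le2$, summing over the stages gives (a).

If $\lambda>0$ and $\|z_{t-1}-y_{t-1}\|\le\eta$, then $a\ne0$ and $0<\lambda\le\frac12|a|_1\eta$. For fixed $i,k,l$, translating $\xi_{t-1}$ by $\frac\eta2\operatorname{sign}(a)$ increases $\lambda$ by exactly $\frac12|a|_1\eta$. By (2.1), the probability that $\lambda$ lies in this interval is at most $\eta\sqrt I/4$.

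The probability of some nonoptimal choice is therefore at most

$$\varepsilon_n/\eta+NK^2\eta\sqrt I/4.$$

Minimizing over $\eta$ gives (b). □

Part (a) has the form of the bound for exact forecasts in [16]. There it rests on a scrambling-type assumption, and its rate depends on the corresponding overlap coefficient. With noisy rewards, condition (C) suffices and the time scale is polynomial.

**REMARK 4.** Noise also helps where contraction is already known. Let $A_t$ be deterministic matrices with entries in $[e^{-\beta},1]$. Birkhoff's theorem [5] gives the contraction factor $\tanh(\beta/2)$ in Hilbert's projective metric, and hence a time scale of order $e^\beta$.

In logarithmic coordinates this metric is the span, and

$$\log\sum_jA_{t,ij}e^{x_j}=\sup_\pi\Big\{\sum_j\pi_j\log\frac{A_{t,ij}}{\pi_j}+\pi\cdot x\Big\},$$

where $\pi$ ranges over the rational probability vectors. This is an MDP with $D=1$ and rewards in $[-\beta,\log N]$. Multiplying the rows of each $A_t$ by independent factors $e^{\xi_{t,i}}$, with $\xi_{t,i}\sim\mathcal N(0,\sigma^2)$ and $\sigma\le1$, produces the operator (1.1). Theorem 4 then replaces the time scale $e^\beta$ by $O\big(N(\beta+\log N)^2/\sigma^2\big)$.
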